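# Limits of Tempering in EM Algorithms. Lower Bounds for Two Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tempering-SAEM of Allassonnière and Chevallier draws the latent variables from a power of the posterior distribution, with the aim of reaching the global maximum of the likelihood. We prove a lower bound that holds for all temperature schemes. For every $m\ge100$ and $n\ge m^C$, where $C$ is an absolute constant, we construct a well-separated mixture of $m$ unit-variance Gaussians on the line with one dominant component. Means and weights are estimated from $n$ observations. The run starts from the barycenter or from a random partition, and a truncation step keeps the weights above $n^{-1/32}$, far below the true ones. On a typical sample, every rule for choosing temperatures and step sizes then needs $n^{\Omega(m)}$ iterations to approach the maximum likelihood with constant probability. The rule may be adaptive and may know the true parameter. If sampling is replaced by exact expectation, then with high probability no scheme ever succeeds, already for $m=3$. A second example has $m\ge400$ known equal weights and no truncation. It traps the tempered EM under every temperature sequence for at least a quarter of the initializations at random data points.

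**Index Terms**—EM algorithm, stochastic approximation, tempering, deterministic annealing, lower bound.

## 1 Introduction

The EM algorithm [1] and its stochastic approximation version, the SAEM [2], are local methods, and their output depends on their starting point. Allassonnière and Chevallier [3] showed that the SAEM still converges to the stationary set when the latent variables are drawn from approximations of the posterior. They used this freedom to raise the posterior to a power $1/T_k$, with a temperature $T_k$ that oscillates around one. Their experiments show escapes from poor local maxima, and they leave the analysis of this effect open. Since their theorem only asks that $T_k\to1$, one may hope that a well-chosen scheme gives an efficient global method, at least on well-separated mixtures.

The same hope lies behind deterministic annealing [4], [5], and behind anti-annealing [6], which was designed for mixtures with unbalanced weights. Lartigue, Durrleman and Allassonnière [7] proved convergence of the tempered EM to stationary points for general schemes, with numerical evidence of escape. Mode collapse under annealing has also been analyzed for variational inference [8].

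The lower bounds we know for EM concern temperature one. Jin et al. [9] exhibited bad local maxima for equal weights, and mixtures on which random initialization succeeds with probability $e^{-\Omega(m)}$. Zhang et al. [10] obtained a time exponential in the dimension for a gradient version. Balanov and Bendory [11] proved that population EM with free weights converges globally on the line. They also showed that its local escape time can be exponential in the squared separation, and that finite samples can create bad local maxima. These results leave tempering open, because heating removes the exponentially small responsibilities that separation creates. Lower bounds for tempered Markov chains [12] concern a different dynamics.

We show here that, in the worst case, the choice of the scheme does not help. Theorem 2.1 treats the tempering-SAEM on a finite sample, with known variances and estimated weights kept above a small floor. Starting from the barycenter or a random partition, it bounds the escape time for all adaptive temperatures and step sizes. This includes schemes that heat until the means merge and then exploit the sampling noise. To our knowledge, no earlier bound is uniform over schemes.

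The mechanism is skewness. When a small group of observations lies far from the others, a hot iteration acts on the means nearly as a convex map. It lets the leading mean run ahead and holds the others back. The geometry of nearby clusters placed far from the rest comes from [9]. The effect of convex maps on skewness is classical [13], as is the use of negative powers of a distance to prove transience [14].

Section 2 states and proves the general bound. Section 3 applies it to a well-specified mixture, then gives a separate trap for known equal weights. The appendices contain the technical proofs.

## 2 Maximum Likelihood Estimation under an Arbitrary Temperature Scheme

We fit $m\ge3$ unit-variance Gaussians to $y_1,\dots,y_n\in\mathbb R$. Up to an additive constant, the average log-likelihood of $\theta=(\alpha,\mu)$ is
$$\ell(\theta)=\frac1n\sum_{i=1}^n\log\sum_{j=1}^m\alpha_je^{-(y_i-\mu_j)^2/2}.$$
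A labeling $z\in\{1,\dots,m\}^n$ has sufficient statistic
$$S(z)=\Big(\frac1n\sum_i\mathbb 1_{z_i=j},\ \frac1n\sum_iy_i\mathbb 1_{z_i=j}\Big)_{j\le m}.$$
A *state* is a convex combination of such statistics.

### 2.1 A Controlled Version of the Tempering-SAEM

Fix a small number $\delta>0$. At iteration $k$, a *scheme* selects $T_k\in(0,\infty]$ and $\gamma_k\in(0,1]$. The choice may depend on the sample, the true parameter and all previous iterations. The following steps are then performed.

**S-step:** Draw the labels independently, with $\mathbb P(z_i=j)\propto\big(\alpha_je^{-(y_i-\mu_j)^2/2}\big)^{1/T_k}$.

**SA-step:** Form $s^*=(1-\gamma_k)s_{k-1}+\gamma_kS(z)$.

**Truncation:** If all weights of $s^*$ are at least $\delta^{10}$, set $s_k=s^*$. Otherwise set $s_k=s_{k-1}$ or $s_k=s_0$, as the scheme prefers.

**M-step:** Take for $\alpha_j$ the first entry of the $j$-th pair of $s_k$, and for $\mu_j$ the ratio of the second entry to the first.

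The truncation is the stabilization device of [3], with one fixed compact set. The *exact version* replaces $S(z)$ by its expectation. For $\gamma_k=1$, it is the tempered EM of [5], [7] with truncation.

#### 2.1.1 Samples with a Rare Distant Group

Let $W=\max_iy_i-\min_iy_i$, and rescale the observations to $t_i=(y_i-\min_ly_l)/W\in[0,1]$. In the rest of Section 2 and in Appendix B, the means $\mu_j$ are rescaled in the same way. Put $\varepsilon=\delta^{150}$ and consider the following assumptions.

**(D1)** $W\ge1/\varepsilon$, and each $t_i$ lies in $[0,\varepsilon]$ (a *heavy* point) or in $[1-\varepsilon,1]$ (a *light* point).

**(D2)** The barycenter $p=\frac1n\sum_it_i$ lies in $[\delta^8/2,\,2\delta^8]$.

**(D3)** $\delta^{-320}\le n\le e^{1/\delta}$.

**(I)** The initial state $s_0$ is one of the following:

- the *barycenter state*, with equal weights and all means equal to $p$;
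- a *random partition*, that is, $S(z)$ with independent uniform labels;
- a *split partition*, that is, $S(z)$ where all weights are at least $\delta^{10}$, no class mixes heavy and light points, and at least two classes are heavy.

#### 2.1.2 Lower Bound on the Escape Time

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge3$ and $\delta\le m^{-C_0}$, and assume (D1–D3) and (I). Let $\tau$ be the first $k$ at which fewer than two means of $s_k$ lie in $[0,3mp]$.*

*(i) If $m\ge100$, then for every scheme and every $K\ge1$, the truncated tempering-SAEM satisfies*
$$\mathbb P(\tau\le K)\le K\,\delta^{m/11}.$$

*(ii) With probability at least $1-\delta^{m-2}$ over $s_0$, the truncated exact version has $\tau=\infty$ for all schemes simultaneously.*

An iteration with $T_k=\infty$ and $\gamma_k=1$ draws a fresh random partition, so (i) covers restarts. For the algorithm without truncation, the conclusions hold up to the first time a weight falls below $\delta^{10}$.

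### 2.2 A Trap Common to All Temperatures

We write $a\lesssim b$ if $a\le m^Cb$ for an absolute constant $C$, and use $O(\cdot)$, $\gtrsim$ and $\asymp$ in the same sense. The constant $C_0$ is chosen last, so that every hidden factor is at most $\delta^{-1/10}$.

To a labeling we attach three probability vectors, extended to all states by linearity:
$$N_j=\frac1n\sum_{z_i=j}1,\qquad L_j=\frac1{np}\sum_{z_i=j}t_i,\qquad H_j=\frac1{n(1-p)}\sum_{z_i=j}(1-t_i).$$
Thus $N_j$ is the weight of class $j$, while $L_j$ and $H_j$ are essentially its shares of the light and heavy points. Set $M=L-H$ and $E=N-\mathbf 1/m$. Then
$$N=H+pM=L-(1-p)M,\qquad \mu_j=\frac{pL_j}{N_j},\qquad x_j:=\frac{M_j}{N_j}=\frac{\mu_j-p}{p(1-p)}.\tag{1}$$
We identify a state with $(M,E)$ and use the Euclidean norm. The barycenter state is $0$.

The dangerous configurations are those where one component $b$ stays behind and all the others advance together. They correspond to the half-lines $\mathcal R_b=\{c(\mathbf 1/m-\mathbf e_b):c\ge0\}$. Let $\Pi_b$ be the projection that erases coordinate $b$ and centers the others. Since $\sum_jM_j=0$, the distance $D_b$ from $M$ to $\mathcal R_b$ satisfies
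$$D_b^2=\|\Pi_bM\|^2+\tfrac m{m-1}(M_b)_+^2,\qquad\text{whereas}\qquad\|M\|^2=\|\Pi_bM\|^2+\tfrac m{m-1}M_b^2.\tag{2}$$
Define
$$Z_b=(M_b^2+\|E\|^2)^{1/2}\le\sqrt2,\qquad\Phi_b=Z_b+Z_b^2/10,\qquad V_b=\Phi_b/D_b,$$
with $0/0=0$. The function $\Phi_b$ is convex. Put $\nu=\delta^{20}$ and $\eta=\delta^{60}$. A state is *trapped* if it meets four conditions.

**(T0)** $N_j\ge\delta^{10}$ for all $j$.

**(T1)** $L_j\le3mN_j$, that is $\mu_j\le3mp$, for at least two indices $j$.

**(T2)** $\min\{L_i-(1+\nu)L_j,\ H_i-(1+\nu)H_j\}\le\eta$ for all $i,j$.

**(T3)** $V_b\le\delta^{-5}$ for all $b$.

Condition (T2) says that no class holds noticeably more of both groups than another class. It prevents the SA-step from reversing a clear ordering of the means.

The next four lemmas are proved in Appendix B. In all of them, $s$ is trapped, $z$ is drawn from $s$ at temperature $T$, and $\gamma\in(0,1]$. We write
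$$s'=\mathbb E\,S(z),\qquad w=\max\mu-\min\mu,\qquad\lambda=W^2w/T,\qquad\sigma=(np)^{-1/2}\le2\delta^{156}.$$
Primes denote the coordinates of $s'$.

**Lemma 2.2.** *If a state $\tilde s$ satisfies $\|\tilde s-s'\|\le\varepsilon$, then $(1-\gamma)s+\gamma\tilde s$ satisfies (T2).*

**Lemma 2.3.** *The second smallest mean of $s$ is at distance $\gtrsim\delta^5w$ from the largest. Moreover, if $\tilde s=s'$, or if $\lambda\ge1/10$ and $\|\tilde s-s'\|\le\varepsilon$, then for all $b$,*
$$V_b\big((1-\gamma)s+\gamma\tilde s\big)\le\max\{V_b(s),\delta^{-4}\}.$$

**Lemma 2.4.** *The indices $j$ of the two smallest means of $s$ satisfy $L'_j\le3mN'_j$. On an event $\mathcal A$ of probability at least $1-e^{-1/\delta}$, the same two inequalities hold for $S(z)$, and $\|S(z)-s'\|\le\sigma/\delta\le\varepsilon$.*

**Lemma 2.5.** *Let $\lambda\le1/10$, $\bar s=(1-\gamma)s+\gamma s'$ and $s^*=(1-\gamma)s+\gamma S(z)$. On $\mathcal A$, the state $s^*$ satisfies (T0). Furthermore, for each $b$:*

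*(a) If $D_b(\bar s)\le\delta^5\gamma\sigma$, then $\mathbb P(V_b(s^*)>\delta^{-4})\le\delta^{m-2}/(2m)$.*

*(b) If $D_b(\bar s)>\delta^5\gamma\sigma$, $m\ge100$ and $q=m/10$, then*
$$\mathbb E\big[\min\{V_b(s^*),\delta^{-5}\}^q\big]\le V_b(\bar s)^q+\delta^{-4q}.$$

*Proof of Theorem 2.1.* Call $s_0$ *good* if it is trapped and $V_b(s_0)\le\delta^{-4}$ for all $b$. The barycenter state is good. A random partition is one step from it with $\gamma=1$, $\lambda=0$ and $\bar s=0$. By Lemmas 2.2, 2.4 and 2.5(a), it is good with probability at least $1-\delta^{m-2}$.

A split partition satisfies (T0) and (T1). Each of its classes has $L_i\le\eta$ or $H_i\le\eta$, which gives (T2). Some light class has $M_i\ge1/(2m)$, and some heavy class $j\ne b$ has $M_j<0$. Hence $D_b\ge(M_i-M_j)/\sqrt2\gtrsim1$, and this state is good too.

By Lemmas 2.2–2.4, an exact update from a trapped state satisfies (T1–T3). It is then either trapped or replaced by an earlier trapped state. This proves (ii).

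For (i), let $\Psi=\sum_b\min\{V_b,\delta^{-5}\}^q$, and let $\mathcal A_k$ be the event $\mathcal A$ at iteration $k$. If $s_0$ is good and $s_{k-1}$ is trapped, then $s_k$ satisfies (T0–T2) on $\mathcal A_k$, and
$$\mathbb E\big[\Psi(s_k)\mathbb 1_{\mathcal A_k}\mid\text{past}\big]\le\Psi(s_{k-1})+2m\delta^{-4q}.\tag{3}$$
For $\lambda\ge1/10$, this follows pathwise from Lemma 2.3, whether or not truncation occurs. For $\lambda<1/10$, there is no truncation on $\mathcal A_k$. In case (a) of Lemma 2.5, the $b$-th term has expectation at most $\delta^{-4q}+\delta^{m-2-5q}\le2\delta^{-4q}$. In case (b), we bound $V_b(\bar s)$ by Lemma 2.3.

Let $\mathcal B_k$ be the event that $s_0$ is good, that $\mathcal A_1,\dots,\mathcal A_k$ hold, and that $s_1,\dots,s_k$ are trapped. A violation of (T3) forces $\Psi\ge\delta^{-5q}$, so (3) gives
$$\mathbb E[\Psi(s_k)\mathbb 1_{\mathcal B_k}]+\delta^{-5q}\,\mathbb P\big((\mathcal B_{k-1}\cap\mathcal A_k)\setminus\mathcal B_k\big)\le\mathbb E[\Psi(s_{k-1})\mathbb 1_{\mathcal B_{k-1}}]+2m\delta^{-4q}.$$
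Summing over $k\le K$,
$$\mathbb P(\tau\le K)\le\mathbb P(\mathcal B_K^c)\le\delta^{m-2}+Ke^{-1/\delta}+(2K+1)m\delta^{m/10}\le K\delta^{m/11}.\qquad\square$$

## 3 Application to Gaussian Mixture Models

### 3.1 Unbalanced Mixtures with Estimated Weights

Let $\theta^\star$ be the parameter of the mixture
$$(1-\delta^8)\,\mathcal N(0,1)+\frac{\delta^8}{m-1}\sum_{j=1}^{m-1}\mathcal N(R+jG,1),\qquad G=\delta^{-6},\quad R=\delta^{-160}.$$
All its weights are much larger than the floor $\delta^{10}$.

**Corollary 3.1.** *Let $m\ge3$ and $\delta\le m^{-C_0}$, and assume (D3). With probability at least $1-e^{-1/\delta}$, an $n$-sample from $\theta^\star$ has the following properties under (I).*

*(i) If $m\ge100$, then for every scheme, the truncated tempering-SAEM satisfies*
$$\mathbb P\Big(\max_{k\le K}\ell(\theta_k)\ge\ell(\theta^\star)-\delta^{-3}\Big)\le K\delta^{m/11}\qquad(K\ge1).$$

*(ii) With probability at least $1-\delta^{m-2}$ over $s_0$, the truncated exact version satisfies $\ell(\theta_k)<\ell(\theta^\star)-\delta^{-3}$ for all $k$ and all schemes.*

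*Proof.* By the Gaussian tail bound and Hoeffding's inequality, with the stated probability every observation is within $1/\delta$ of its true mean, and every class frequency is within 10% of its weight. Then (D1) and (D2) hold, and $\ell(\theta^\star)\ge-\delta^{-2}$.

Before time $\tau$, two fitted means are below $R/2$ in the original units. One of the $m-1$ rare components therefore has no fitted mean at distance less than $G/2$. Its observations are at distance at least $G/3$ from all fitted means, so
$$\ell(\theta_k)\le-\frac{0.9\,\delta^8}{m}\cdot\frac{G^2}{18}<-\delta^{-2}-\delta^{-3}.$$
Theorem 2.1 concludes the proof. $\square$

Given $n\ge m^{320C_0}$, take $\delta=n^{-1/320}$. The floor is then $n^{-1/32}$, and the probability of success within $K$ iterations is at most $Kn^{-m/3520}$. For comparison, there are fewer than $n^{m-1}$ ways to cut the sorted sample into $m$ intervals. The instance is also easy: cutting at the $m-1$ largest gaps recovers every label.

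### 3.2 Mixtures with Known Equal Weights

Traps common to all temperatures also exist without rare components and without truncation. We now fix $\alpha_j=1/m$, as in [9], and run the exact version with $\gamma_k=1$, finite temperatures and no truncation. This is the soft $k$-means iteration of deterministic annealing [4].

**Theorem 3.2.** *Fix $m\ge400$. Let the true means be $G,2G,\dots,(m-2)G,R,R+G$, with equal weights, $G\ge10\sqrt{\log n}$ and $R\ge10^4m^2G$. With probability tending to one as $n\to\infty$, the sample has the following property. Initialize the means at $m$ observations drawn independently and uniformly. Then, with probability at least $1/4$, all temperature sequences and all $k$ satisfy*
$$\ell(\theta_k)\le\ell(\theta^\star)-\frac{G^2}{40m}+\log m+1.$$

*Proof.* With probability tending to one, all observations are within $G/4$ of their true means, all class frequencies are within 5% of $1/m$, and the mean squared residual is at most 2. Rescale as in Section 2.1.1. The points then lie in $[0,\varepsilon]\cup[1-\varepsilon,1]$, now with $\varepsilon=10^{-3}/m$. The proportion $\hat p$ of light points lies in $[1.9/m,2.1/m]$.

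Sort the means, and let $w=\mu_m-\mu_1$. We show that every iteration preserves the conditions
$$w>0,\qquad\mu_{m-1}\le1/40,\qquad\mu_{m-1}-\mu_1\le w/10.\tag{4}$$
Put $\beta=W^2/T$ and $\lambda=\beta w$. The new means are $F(\mu_j)$, where $F(x)$ is the mean of the law $Q_x$ that gives $t_i$ a mass proportional to
$$e^{\beta xt_i}\Big/\sum_je^{\beta(t_i\mu_j-\mu_j^2/2)}.$$
So $F'>0$, and $F''$ has the sign of the third central moment of $Q_x$. In particular, the order of the means and the condition $w>0$ are preserved.

The responsibilities satisfy $\log(r_j/r_l)(t)=\beta(\mu_j-\mu_l)(t-\frac{\mu_j+\mu_l}2)$. Under (4), $r_{m-1}$ is therefore at least $e^{-\lambda/100}/m$ at heavy points, and at most $\min\{e^{-0.4\lambda},e^{\lambda/10}/m\}$ at light points. The ratio of the second bound to the first is $\min\{me^{-0.39\lambda},e^{0.11\lambda}\}\le m^{0.22}$. Hence
$$F(\mu_{m-1})\le\varepsilon+2.2\,m^{-0.78}\le1/40.$$

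If $F(\mu_m)\ge11F(\mu_{m-1})$, the last condition in (4) follows at once. Otherwise $F(\mu_m)<11/40$. Also $F(\mu_m)\ge1.8/m$, because the barycenter is a convex combination of the new means. Thus $F(\mu_{m-1})\ge0.16/m$.

Let $\varpi(x)$ be the mass of the light points under $Q_x$. We have $|F-\varpi|\le\varepsilon$, and the log-odds of $\varpi$ has slope between $(1-2\varepsilon)\beta$ and $\beta$. By the preceding bounds, the odds at $\mu_m$ are at most 16 times those at $\mu_{m-1}$, so $\lambda\le3.1$. Consequently $0.1/m\le\varpi\le0.3$ on $[\mu_1,\mu_m]$. On this interval, the third central moment of $Q_x$ is at least
$$\varpi(1-\varpi)(1-2\varpi)-6\varepsilon>0.$$
So $F$ is convex there, and the ratio $(\mu_{m-1}-\mu_1)/w$ does not increase. This proves that (4) is invariant.

With probability $m\hat p(1-\hat p)^{m-1}\ge1/4$, exactly one initial mean is light, and then (4) holds forever. At each iteration, one of the two far components has no fitted mean at distance less than $G/2$. Therefore $\ell(\theta_k)\le-0.95G^2/(32m)$, whereas $\ell(\theta^\star)\ge-\log m-1$. $\square$

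### 3.3 Discussion and Perspective

For the truncated algorithm, no choice of temperatures and step sizes turns the convergence theorem of [3] into a polynomial-time global guarantee, even for well-specified, well-separated mixtures on the line. This does not conflict with the escapes observed in [3]. There the surplus mean starts on the smaller group of observations, while in our traps the surplus sits on the larger one.

The constants in Theorem 2.1 are very large, and the theorem says nothing about practical sample sizes. It does not cover estimated variances, runs in which a component is allowed to become almost empty, or initialization at data points. Theorem 3.2 allows the last two, but only for known equal weights and exact expectations. Whether sampling noise can be used to leave the equal-weight trap in polynomial time remains open.

## Appendix A: Two Classical Inequalities

Let $X$ be a finite sum of independent real random variables, the $i$-th of which takes values in an interval of length $c_i$.

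- Hoeffding's inequality [15] states that $\mathbb P(|X-\mathbb EX|\ge a)\le2\exp(-2a^2/\sum_ic_i^2)$.
- The Berry–Esseen theorem [16] implies that $X$ falls in a given interval of length $d$ with probability at most $C(d+\max_ic_i)/\sqrt{\operatorname{Var}X}$, where $C$ is absolute.

## Appendix B: Proofs of the Lemmas

### B.1 Preliminary Estimates

Let $r_j(t)$ be the tempered probability of label $j$ at the point $t$. Put $a(t)=(t-p)/(p(1-p))$, so that $M'=\frac1n\sum_ia(t_i)r(t_i)$. The function $a$ lies in $[-2,-1/2]$ at heavy points and in $[1/(2p),1/p]$ at light points. Its empirical mean is zero, and that of $|a|$ is at most 2. There are $n(p+O(\varepsilon))$ light points.

If $w=0$, then (T3) gives $s=s'=0$ and $r\equiv\mathbf 1/m$. Lemmas 2.2 and 2.3 are then immediate. In B.1–B.3 we assume $w>0$.

From (1), (2), (T0), (T3) and $p=\sum_jN_j\mu_j$, we get
$$\|s\|\lesssim\delta^{-5}D_b\le\delta^{-5}\|M\|,\qquad w\gtrsim p\|M\|,\qquad\min\mu+\delta^{10}w\le p\le\max\mu-\delta^{10}w.\tag{5}$$
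We have $r_j\propto e^{\lambda f_j}$ with
$$f_j(t)=\big(t\mu_j-\mu_j^2/2+W^{-2}\log N_j\big)/w.$$
Write $\Delta_{ij}=(\mu_i-\mu_j)/w$. The weights contribute $O(\varepsilon^2\delta^{-10}\|E\|/w)=O(\varepsilon^2\delta^{-23})$ to $f_i-f_j$, so
$$f_i(t)-f_j(t)=\Delta_{ij}\Big(t-\frac{\mu_i+\mu_j}2\Big)+O(\varepsilon).\tag{6}$$

Suppose $\Delta_{ij}\ge0$. The midpoint in (6) is at distance at least $\max\{p-w,w\Delta_{ij}/2\}\ge p\Delta_{ij}/4$ from both 0 and 1. Hence $f_i-f_j$ at a light point, and $f_j-f_i$ at a heavy point, lie in
$$\big[\,p\Delta_{ij}^2/4-O(\varepsilon),\ \Delta_{ij}+O(\varepsilon)\,\big].\tag{7}$$
In particular,
$$\Delta_{ij}\ge\delta^{70}/2\ \Longrightarrow\ f_i>f_j\text{ at light points},\quad f_i<f_j\text{ at heavy points},\quad M'_i\ge M'_j.\tag{8}$$
Finally, $|f_i-f_j|\le2$ on $[0,1]$. With $\bar\lambda=\min\{\lambda,1\}$, this gives $\|s'\|\lesssim\bar\lambda$. It also gives $1/(2m)\le r_j\le2/m$ when $\lambda\le1/10$.

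### B.2 Proof of Lemma 2.2

Fix $i,j$. Let $A=L_i-(1+\nu)L_j$ and $B=H_i-(1+\nu)H_j$, and let $\tilde A,\tilde B$ be their values at $\tilde s$. If (T2) fails after the update, then one of the following holds:
$$\text{(a) }\tilde A,\tilde B>\eta;\qquad\text{(b) }\tilde A>\eta\text{ and }A\le\eta<B;\qquad\text{(c) }\tilde B>\eta\text{ and }B\le\eta<A.$$

Suppose $\tilde A>\eta$. Up to $O(\varepsilon)$, $\tilde A$ is an average of $r_i-(1+\nu)r_j$ in which heavy points have total mass at most $\varepsilon/p$. So at some light point, $r_i\ge\eta/2$ and $r_i\ge(1+\nu)r_j$. There $\lambda(f_i-f_j)\ge\nu/2$, and $\lambda(f_l-f_i)\le\log(2/\eta)$ for all $l$. It follows that
$$f_i>f_j\qquad\text{and}\qquad f_l-f_j\le\delta^{-20.5}(f_i-f_j).$$
Take for $l$ the index of the largest mean. Then (7) and (8) give
$$\Delta_{ij}>-\delta^{70}/2,\qquad\text{and}\qquad\Delta_{ij}\ge\delta^{49}\ \text{ if }\ \max\mu-\mu_j\ge\delta^{10}w/2.\tag{9}$$
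If $\tilde B>\eta$, the same argument at a heavy point gives (9) with $\Delta_{ji}$ in place of $\Delta_{ij}$, and $\mu_j-\min\mu$ in place of $\max\mu-\mu_j$. Since $\mu_j$ is at distance at least $w/2$ from one extreme, (a) is impossible.

In case (b), (1) yields
$$N_i(\mu_i-\mu_j)=p(1-\mu_j)A-(1-p)\mu_jB\le\eta(p-\mu_j).$$
Thus $\Delta_{ij}\le\eta\delta^{-10}=\delta^{50}$, and (9) forces $\max\mu-\mu_j<\delta^{10}w/2$. By (5), $p-\mu_j\le-\delta^{10}w/2$. The last display now gives $\Delta_{ij}\le-\delta^{70}/2$, contradicting (9). Case (c) is symmetric, starting from $N_i(\mu_j-\mu_i)\le\eta(\mu_j-p)$. $\square$

### B.3 Proof of Lemma 2.3

Fix $b$, and let $j$ minimize $\mu_j$ among the indices other than $b$. By (T1), $\mu_j\le3mp$ and $|x_j|\lesssim1$. Set
$$v=(\max\mu-\mu_j)/w,\qquad u=\min\{1/V_b(s),\delta^4\}.$$
We will show that $v\gtrsim\delta^5$, which gives the first assertion when $b$ has the smallest mean. We will also find a linear form $\mathcal L$ of norm at most one, nonpositive on $\mathcal R_b$, such that
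$$\mathcal L(M)\ge u\Phi_b(s),\qquad\mathcal L(M')\ge e^{\bar\lambda/10}u\Phi_b(s'),\qquad\mathcal L(M')\gtrsim\delta^5\bar\lambda.\tag{10}$$

This suffices. The concave function $\mathcal L-u\Phi_b$ is nonnegative at $s$ and at $s'$. If $\lambda\ge1/10$, its value at $s'$ is $\gtrsim\delta^5$, so it stays nonnegative within distance $\varepsilon$ of $s'$. It is therefore nonnegative at $(1-\gamma)s+\gamma\tilde s$, and we conclude with $D_b\ge\mathcal L$.

**Two tools.** By (T2), the numbers $L_i-L_l$ and $H_i-H_l$ have opposite signs, or one of them is at most $2\nu$ in absolute value. Put $\kappa=\min\{\nu,\|E\|\}$. By (1), there are numbers $\vartheta_{il}\in[-p,1]$, taken to be zero if $\|E\|<\nu$, such that
$$N_i-N_l=-\vartheta_{il}(M_i-M_l)+O(\kappa).\tag{11}$$
Consequently,
$$N_i(x_i-x_l)=(1+\vartheta_{il}x_l)(M_i-M_l)+O(|x_l|\kappa).\tag{12}$$

Next, choose an index $k$ that maximizes $f_k(t)$ at a fraction at least $1/m$ of the light points. Suppose that $v\gtrsim\delta^5$. Comparing with the largest mean in (6) shows that $f_k-f_j\ge v/3$ at these points. Hence $r_k-r_j\ge(1-e^{-\lambda v/3})/m$ there, and $\Delta_{kj}\ge v/4$ by (7). By (8), no point contributes negatively to $M'_k-M'_j$, so
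$$M'_k-M'_j\gtrsim\min\{\lambda v,1\}.\tag{13}$$

**Case 1: $D_b\ge\delta$.** Let $i$ maximize $M_i$, so that $M_i\gtrsim\|M\|\ge\delta$. We claim that $M_i-M_j\gtrsim\delta$ and $x_i-x_j\gtrsim\delta$.

This is clear if $x_j\le0$. If $x_j>0$, then $M_b<0$, and (12) gives $M_l\ge M_j-O(\nu)$ for all $l\ne b$. Hence $D_b\lesssim M_i-M_j+O(\nu)$. A second use of (12) proves the claim.

Since $x_j-\min x\lesssim1$, we obtain $v\gtrsim\delta$. Also $\Delta_{ij}\gtrsim p\delta$, so $M'_i\ge M'_j$. Take
$$\mathcal L(X)=\tfrac13\big(X_i-X_j+\delta^2(X_k-X_j)\big),$$
which is nonpositive on $\mathcal R_b$ because $j\ne b$. Then $\mathcal L(M)\gtrsim\delta$, and $\mathcal L(M')\gtrsim\delta^3\bar\lambda$ by (13). As $u\le\delta^4$ and $\Phi_b(s')\lesssim\bar\lambda$, (10) holds.

**Case 2: $D_b<\delta$.** Let $I$ consist of all indices if $M_b\ge0$, and of all but $b$ otherwise. Restricting $M$ to $I$ and centering it gives a vector $D_be$ with $\|e\|=1$. Take $\mathcal L=\langle e,\cdot\rangle$. This form is nonpositive on $\mathcal R_b$, it satisfies $\mathcal L(M)=D_b\ge u\Phi_b(s)$, and
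$$\mathcal L(X)=\frac1{|I|D_b}\sum_{\{i,l\}\subset I}(M_i-M_l)(X_i-X_l).\tag{14}$$

For every $l$ we have $M_l\le M_j+2\delta$. By (1) and (11), $L_l\le L_j+O(\delta)$ and $N_l\ge N_j-O(\delta)$. Hence $L_j\ge1/(2m)$ and $N_j\ge L_j/(3m)$, so all weights are $\gtrsim1$. It follows that
$$|x_l|\lesssim\|M\|,\qquad w\asymp p\|M\|,\qquad\max\mu\lesssim p.$$
Moreover $x_l\ge-O(\delta)$ on $I$. So (12) becomes
$$\Delta_{il}=c_{il}\frac{M_i-M_l}{\|M\|}+O(\nu),\qquad c_{il}\asymp1,\qquad i,l\in I.\tag{15}$$
The largest mean has its index in $I$, and $\mu_j$ is the smallest mean on $I$. Therefore $v\asymp D_b/\|M\|\gtrsim\delta^5$.

Since $\max\mu\lesssim p$, (6) shows that $\mu_k\ge\max\mu-O(\varepsilon w)>p$. Thus $k\in I$, and $M_k-M_j\gtrsim D_b$ by (15). By (8) and (15), a term of (14) with $X=M'$ can be negative only if $|M_i-M_l|\lesssim\nu\|M\|\lesssim\delta^{15}D_b$. Such terms contribute $O(\delta^{15}\bar\lambda)$ in total. With (13), we get
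$$\mathcal L(M')\gtrsim\min\{\lambda v,1\}\gtrsim\delta^5\bar\lambda.$$

This proves (10) if $v\ge\delta^3$. If $v<\delta^3$, then $M_b<0$, $|M_b|\asymp\|M\|$ and $u\lesssim v$, so it also proves (10) if $\lambda\ge1/\delta$. The case $\lambda=0$ is trivial. It remains to prove the middle inequality of (10) when
$$v<\delta^3\qquad\text{and}\qquad0<\lambda<1/\delta.$$
Here no constant factor may be lost, and we use the convexity of the exponential.

In this range $b$ has the smallest mean, $M_l>0$ on $I$, and $\lambda\le\bar\lambda/\delta$. Define
$$h(X)=\frac1{m-1}\sum_{l\in I}X_l-X_b,\qquad J(X)=\frac m{m-1}\cdot\frac{\mathcal L(X)}{h(X)}.$$
The ratio $J$ is unchanged by positive scaling and by adding a constant vector. For a centered vector, $J(X)=\mathcal L(X)/(-X_b)$. With $\rho=\|E\|/Z_b$, we have $|M_b|=Z_b\sqrt{1-\rho^2}$, and so
$$u\le D_b/\Phi_b(s)\le J(M)\,e^{-(Z_b+\rho^2)/11}.\tag{16}$$

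*From $M$ to the means.* Let $\omega=D_b+p\|M\|+\kappa$. By (11), $N_l=N_j+O(\omega)$ on $I$ and $N_b\ge N_j-O(\omega)$. Hence
$$0<h(x)\le(1+O(\omega))\,h(M)/N_j.$$
Since $x_l>0$ on $I$, (12) and (14) give
$$\mathcal L(x)\ge(1-O(\omega))D_b/N_j-O(\|M\|\kappa).$$
The total relative loss is $O(\delta^3Z_b+\delta^{-5}\kappa)$. Now $\kappa\le\nu^{1/3}(\rho Z_b)^{2/3}\le\nu^{1/3}(\rho^2+Z_b)$, so
$$J(x)\ge J(M)\,e^{-O(\delta)(Z_b+\rho^2)}\gtrsim v.\tag{17}$$

*The convex gain.* Let $\xi_l=(\mu_l-\max\mu)/w$. Then $\xi_b=-1$, $\xi_l\in[-v,0]$ on $I$, and $J(\xi)=J(x)$. Also $1-v\le h(\xi)\le1$, so $\mathcal L(\xi)\gtrsim v$.

Let $\pi(t)$ be the probability vector proportional to $e^{\lambda t\xi}$, and write $\pi=\pi(1)$. We have $J(\pi)=J(\psi)$, where $\psi_l=(e^{\lambda\xi_l}-1)/\lambda$. On $I$, $\psi_l=\xi_l+O(\lambda v^2)$, whereas $\psi_b\ge\xi_b+\bar\lambda/3$. Since $\lambda v\le\delta^2\bar\lambda$,
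$$J(\pi)\ge J(x)\,e^{\bar\lambda/4}.\tag{18}$$
The definition of $\pi$ also gives $h(\pi)\gtrsim\bar\lambda$ and $1/m-\pi_b\le\bar\lambda/3$. In particular, $\mathcal L(\pi)\gtrsim\delta^5\bar\lambda$.

*From $\pi$ to $M'$.* By (6), $r(t)=\pi(t)+O(p\lambda)$ on $[0,1]$. Both vectors solve the differential equation $\dot r_l=\lambda r_l(\xi_l-\langle r,\xi\rangle)$. Therefore $\ddot r=O(\lambda^2)$, and
$$r(1)-r(0)=\pi-\mathbf 1/m+O(p\lambda^2).$$
At the data points, $r(t)=r(0)+t(r(1)-r(0))+O(\varepsilon\lambda^2)$. Averaging against $a(t)$ gives
$$M'=c\,(\pi-\mathbf 1/m)+O(p\lambda^2),\qquad c=\frac1n\sum_ia(t_i)t_i\in[1/2,1].$$
As $p\lambda^2\lesssim\delta^6\bar\lambda^2$, we deduce from (18) that
$$J(M')\ge J(x)\,e^{\bar\lambda/5},\qquad\bar\lambda\lesssim-M'_b\le0.4\,\bar\lambda.\tag{19}$$

*The new weights.* A Taylor expansion at the barycenter gives $N'=r(p)+O(p\lambda^2)$. By (5), the numbers $f_l(p)$ differ by $O(w+\varepsilon^2\|E\|/w)=O(p(Z_b+\rho))$. Thus $\|E'\|\lesssim p\lambda(\lambda+Z_b+\rho)$, and
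$$\|E'\|/|M'_b|\lesssim\delta^6(\bar\lambda+Z_b+\rho).$$
It follows that $Z_b(s')\le\bar\lambda/2$ and
$$\Phi_b(s')\le|M'_b|\exp\big(\bar\lambda/20+O(\delta)(\bar\lambda+Z_b+\rho^2)\big).$$
Combining this with (16), (17) and (19),
$$\frac{\mathcal L(M')}{\Phi_b(s')}\ge u\exp\Big(\frac{Z_b+\rho^2}{11}+\frac{3\bar\lambda}{20}-O(\delta)(\bar\lambda+Z_b+\rho^2)\Big)\ge u\,e^{\bar\lambda/10}.\qquad\square$$

### B.4 Proof of Lemma 2.4

With $\zeta_i=\mathbf e_{z_i}-r(t_i)$, we have
$$S(z)-s'=\frac1n\sum_i\big(a(t_i)\zeta_i,\ \zeta_i\big),\qquad\frac1{n^2}\sum_ia(t_i)^2\le2\sigma^2.\tag{20}$$
Hoeffding's inequality, applied to each coordinate, gives $\|S(z)-s'\|\le\sigma/\delta$ outside an event of probability at most $4m\exp(-1/(2m\delta^2))$. If $w=0$, this bound makes all sampled weights at least $1/(3m)$, and the lemma follows.

Let $w>0$, and let $j$ be the index of one of the two smallest means. By (6) and Lemma 2.3,
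$$r_j\le e^{-\lambda\delta^{5.5}}\ \text{ at light points},\qquad r_j\ge e^{-4mp\lambda}/m\ \text{ at heavy points}.$$
The ratio of the first bound to the second is at most $m$. So the $r_j$-weighted mean of the sample is at most $\varepsilon+2mp$, which gives $L'_j\le3mN'_j$.

If $\lambda\le\delta^{-7}$, then $N'_j\ge1/(2m)$. The sampled weight is then at least $1/(3m)$, which suffices. If $\lambda>\delta^{-7}$, class $j$ receives no light point, except with probability at most $ne^{-\delta^{-3/2}}\le e^{-2/\delta}$. Its sampled coordinates then satisfy $L_j\le\varepsilon N_j/p\le3mN_j$. $\square$

### B.5 Proof of Lemma 2.5

All label probabilities lie in $[1/(2m),2/m]$. On $\mathcal A$, the sampled weights are thus at least $1/(3m)$, which gives (T0).

**(a)** By Lemma 2.3, $\bar s$ satisfies (T3), so $Z_b(\bar s)\le\gamma\sigma$. On $\mathcal A$ we then have $\Phi_b(s^*)\le4\gamma\sigma/\delta$. There, $V_b(s^*)>\delta^{-4}$ requires $D_b(s^*)\le4\delta^3\gamma\sigma$.

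Form $m'=\lfloor(m-1)/2\rfloor$ disjoint pairs of labels other than $b$, and condition on the set of points assigned to each pair. By Hoeffding's inequality, every pair receives $\gtrsim np$ light points, except with probability at most $e^{-1/\delta}$. The differences $M_j^*-M_l^*$ within the pairs are conditionally independent. Each is a constant plus a sum of independent terms bounded by $\gamma\sigma^2$, with total variance $\gtrsim\gamma^2\sigma^2$.

By the Berry–Esseen bound, each difference is at most $8\delta^3\gamma\sigma$ in absolute value with probability $O(\delta^3+\sigma)\le\delta^{5/2}$. The probability in (a) is therefore at most
$$\delta^{5m'/2}+2e^{-1/\delta}\le\delta^{m-2}/(2m).$$

**(b)** We pass from $X_0=\bar s$ to $X_n=s^*$ by adding, one at a time, the independent centered increments $Y_i=\frac\gamma n(a(t_i)\zeta_i,\zeta_i)$. Every $X_i$ is a state. We stop as soon as $D_b(X_i)<d:=\delta^{10}\gamma\sigma$.

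Consider one increment $Y$ before stopping, from a state $X$, with expectations conditional on the earlier increments. Put $D=D_b(X)$, $Z=Z_b(X)$ and $\chi=\gamma|a(t_i)|/(nD)$. Then $\chi\le\delta^{100}$ and $\|Y\|\le4\chi D$. Let $Y^M$ be the $M$-part of $Y$, and $e$ the unit gradient of $D_b$ at $X$. The second term of $D_b^2$ in (2) is convex, so
$$D_b(X+Y)^2\ge D^2(1+U),\qquad U=\frac{2\langle e,Y^M\rangle}D+\frac{\|\Pi_bY^M\|^2}{D^2}.$$
The bounds on $r$ give $\mathbb E\|\Pi_b\zeta_i\|^2\ge1-5/m\ge0.9$ and $\mathbb E\langle e,\zeta_i\rangle^2\le2/m$. Hence $\mathbb EU\ge0.9\chi^2$ and $\mathbb EU^2\le8\chi^2/m+O(\chi^3)$. By Taylor's formula,
$$\mathbb E(1+U)^{-q/2}\le1-0.45\,q\chi^2+\frac{q(q+2)}m\chi^2+O(\chi^3)\le1-\frac q4\chi^2.\tag{21}$$
The stopped process $D_b(X_i)^{-q}$ is thus a supermartingale. The probability of stopping is at most $(d/D_b(\bar s))^q\le\delta^{5q}$.

The function $\Gamma=\Phi_b^q$ is $C^2$, with $\|\nabla\Gamma\|\lesssim\Gamma/Z_b$ and $\|\nabla^2\Gamma\|\lesssim\Gamma/Z_b^2$. Let $\Gamma_2$ be the supremum of $\Gamma/Z_b^2$ on the segment $[X,X+Y]$. We expand $\Gamma$ and use $\mathbb EY=0$, the estimate $(1+U)^{-q/2}=1+O(\chi)$, and (21). This gives
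$$\mathbb E\,V_b(X+Y)^q\le V_b(X)^q\Big(1-\frac q4\chi^2\Big)+O(\chi^2)\,D^{-q}\Big(\frac{D\,\Gamma(X)}Z+D^2\Gamma_2\Big).$$
If $Z\ge D/\delta$, the last term is $O(\delta\chi^2)V_b(X)^q$, and the negative term absorbs it. If $Z<D/\delta$, it is $O((4/\delta)^q\chi^2)$.

By (20), the values of $\chi^2$ before stopping sum to at most $2\delta^{-20}$. The stopping event contributes at most $\delta^{-5q}\delta^{5q}=1$ to the truncated expectation. Since $q\ge10$,
$$\mathbb E\big[\min\{V_b(s^*),\delta^{-5}\}^q\big]\le V_b(\bar s)^q+O\big((4/\delta)^q\delta^{-20}\big)+1\le V_b(\bar s)^q+\delta^{-4q}.\qquad\square$$
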